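\documentclass[3p]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\allowdisplaybreaks
\newcommand{\He}{\mathrm{He}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Doubly exponential worst-case limits on observers for Lur'e-type
systems, with or without a reconstructed nonlinear output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Injecting a reconstructed nonlinear output can greatly reduce the gain of an
observer designed by a linear matrix inequality (LMI).  We show how far this
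can go in the worst case.  We construct Wilson--Cowan-type networks with
$n=32k$ logistic nodes, two time constants, a known bounded input at every node,
and coupling $sW_0$, where $W_0$ has entries in $\{0,\pm1,2\}$ and $s\ge10$.
The classical LMI is feasible at every such coupling.  Nevertheless, with
$N=(s/5)^{2^k-1}$, two well-separated solutions have identical outputs for a time
$N$.  For large $k$, every estimator amplifies small measurement noise by a
factor of order at least $N^2$, and every convergent Luenberger observer needs a
gain $s^{2^{\Omega(n)}}$, even if the nonlinear output is reconstructed exactly
and injected through a second constant gain.  Conversely, for integer data bounded by $H$,
feasibility of the LMI with the second channel gives a classical observer whose
gain, time constant and noise amplification are at most $H^{2^{O(n\log n)}}$.
The worst case of all three quantities is thus doubly exponential, with a gap of
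a factor $\log n$ in the top exponent.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Firing-rate models of neural populations~\cite{Wilson1972} consist of stable
linear dynamics coupled through sigmoids, and recordings reveal only part of
their state.  They are Lur'e-type systems with slope-restricted nonlinearities.
A convergent observer can therefore be sought by solving a linear matrix
inequality (LMI)~\cite{Arcak2001,Fan2003,Zemouche2013}; see~\cite{Gokhale2026}
for a recent treatment of neural networks.  Feasibility of the LMI, however,
does not say whether the resulting observer is usable.

Annabi~\cite{Annabi2026} addresses this issue for strong coupling.  A bank of
sliding-mode differentiators reconstructs the part of the vector field seen by
the sensors, and this signal is injected through a second gain.  On a six-node
Wilson--Cowan network, the gains then stay moderate where the classical ones grow
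by orders of magnitude.  A noise bound in terms of the LMI solution is also
given.  One may ask whether this design, or some better one, gives moderate
gains and a moderate noise floor whenever the LMI is feasible.

Familiar obstructions are singly exponential in the dimension $n$.  High-gain
observers amplify noise by a power of the gain parameter that is linear in
$n$~\cite{KhalilPraly2014}, and exponential lower bounds hold for learning to
control linear systems~\cite{Tsiamis2022}.  General semidefinite programs can have
only doubly exponentially large solutions, as in Khachiyan's repeated-squaring
example (see~\cite{Pataki2021}); for the complexity of the nonconvex output
feedback problem, see~\cite{Ahmadi2026}.  But a large Lyapunov certificate does
not imply that an observer performs badly, and still less that all observers do.

We show that the estimation problem itself can be doubly exponentially
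ill-conditioned.  Our networks have a diagonal drift, the sigmoid used
in~\cite{Annabi2026}, and sensors that each combine two nodes, as they do there.
They are driven at every node by a known input of the size of the coupling, and
the classical LMI is feasible however strong the coupling is.  The lower bounds
on convergence time and noise amplification hold for all causal estimators.  The
lower bound on the gain holds for all convergent observers with the structure
of~\cite{Annabi2026}, whether or not an LMI certifies them.  We also prove an
upper bound $H^{n^{O(n)}}$ for all feasible systems with integer data bounded by
$H$.  General bounds for semidefinite programs~\cite{Porkolab1997} would only give
$H^{n^{O(n^2)}}$.  We know of no earlier doubly exponential lower bound for
estimating the state of an LMI-feasible Lur'e-type system.

The construction uses three known ideas.  The first is the square-root law of
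differentiation, which goes back to Landau~\cite{Landau1913} and limits the
accuracy of sliding-mode differentiators~\cite{Levant1998}.  The second is
Khachiyan's repeated squaring.  The third is that time-varying gains can move a
signal from one frequency to another, as in necessity proofs for robust
stability tests~\cite{Shamma1994,Poolla1995}.  Here the time-varying gains are
the slopes of the sigmoids, and the known input selects them.

Section~\ref{sec:problem} recalls the observer and its LMI.
Section~\ref{sec:network} defines the network and states the lower bounds.
Section~\ref{sec:lmi} proves feasibility, and Section~\ref{sec:lower} constructs
the trajectories that give the lower bounds.  Section~\ref{sec:upper} contains
the upper bound, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem statement}
\label{sec:problem}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm,
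$\|\cdot\|_\infty$ for the largest modulus of a coordinate, $\one$ for a vector
of ones, $\adj$ for the adjugate, and $\He\{X\}=X+X^\top$.  Constants hidden in
$O(\cdot)$ are absolute.

The plant is
\begin{equation}
  \label{eq:system}
  \dot x=Ax+Wf(x)+Bu,\qquad y=Cx+\nu ,
\end{equation}
with $x\in\R^n$, $y\in\R^{n_y}$, $n_y\le n$, a known input $u$, and noise
$\|\nu(t)\|\le\bar\nu$.  The map $f$ acts component-wise with
$0\le f_i'\le\gamma_i$, and $\Gamma=\diag(\gamma_i)$.

We grant the observer of~\cite{Annabi2026} the exact virtual output
$y_2=CAx+CWf(x)$, which its sliding-mode block delivers after a finite time when
there is no noise.  It then reads
\begin{equation}
  \label{eq:observer}
  \begin{aligned}
  \dot{\hat x}&=A\hat x+Wf(\hat\zeta)+Bu+K(y-C\hat x)
     -K'\bigl(CA\hat x+CWf(\hat\zeta)-y_2\bigr),\\
  \hat\zeta&=\hat x+E(y-C\hat x).
  \end{aligned}
\end{equation}
Its \emph{gain} is $G=\max\{\|K\|,\|K'\|,\|E\|\}$.  The \emph{combined LMI} asks
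for $P\succ0$, a diagonal $\Lambda\succ0$, $q>0$ and $K,K',E$ such that
\begin{equation}
  \label{eq:LMI}
  \mathcal M:=\begin{pmatrix}
   \He\{P((I-K'C)A-KC)\}+qI & P(I-K'C)W+(I-EC)^\top\Gamma\Lambda\\
   \star & -2\Lambda
  \end{pmatrix}\preceq0 .
\end{equation}
It implies that $e=\hat x-x$ tends to zero for every input when
$\nu=0$~\cite[Theorem~6]{Annabi2026}.  The \emph{standard LMI} is the case
$K'=E=0$.  In that case~\cite[Proposition~15]{Annabi2026} gives
\begin{equation}
  \label{eq:iss}
  \|e(t)\|\le\kappa_P\Bigl(\mathrm e^{-\rho t}\|e(0)\|
       +\frac{\|K\|\bar\nu}{\rho}\Bigr),\qquad
  \kappa_P=\sqrt{\|P\|\,\|P^{-1}\|},\quad \rho=\frac{q}{2\|P\|}.
\end{equation}

An \emph{estimator} is any map from the signals $(y,u)$ to a signal $\hat x$.  It
may depend on the model and on $\bar\nu$.  It is \emph{causal} if $\hat x(t)$
depends only on the signals up to time $t$.

\medskip
\noindent\textbf{Worst-case problem.}
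Among the systems for which~\eqref{eq:LMI} is feasible, how large can the best
achievable gain, convergence time and noise amplification be?

\section{Network and lower bound theorem}
\label{sec:network}

Every node has the activation $f(\xi)=1/(1+\mathrm e^{-4\xi})$, so that
$f'(\xi)=\cosh^{-2}(2\xi)$ and $\Gamma=I$.  We take $B=I$ and omit the additive
input from the equations below.  There are two kinds of modules.

A \emph{link} $\mathsf L(\xi;\alpha,\beta)$, with scalar input signals
$\alpha,\beta$, has two nodes $\xi,\xi'$ and one sensor:
\begin{equation}
  \label{eq:link}
  \dot\xi=-\xi+\alpha,\qquad \dot\xi'=-2\xi'+2\alpha-\beta,\qquad
  \text{sensor: }\ \xi-\xi' .
\end{equation}
A \emph{gate} with drive $m\in\R^2$ has four nodes $g\in\R^4$, no sensor, and a
scalar output signal $\varphi_g$:
\begin{equation}
  \label{eq:gate}
  \dot g=-g+Rm,\qquad \varphi_g=s\,\one^\top f(g),\qquad
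  R=\begin{pmatrix}I_2\\-I_2\end{pmatrix}.
\end{equation}

The network $\mathcal N_{k,s}$ has signals $v_j,m_j,w_j\in\R^2$ for
$j=1,\dots,k$, and $m_*\in\R$.  It is wired as follows.
\begin{enumerate}[(a)]
\item Layer $j$ consists of the links $\mathsf L(a_{j,i};v_{j,i},m_{j,i})$ and
  $\mathsf L(b_{j,i};m_{j,i},w_{j,i})$, $i=1,2$.  We group their nodes into
  vectors $a_j,a_j',b_j,b_j'\in\R^2$.
\item There is a terminal link $\mathsf L(b_*;m_*,m_*)$, and a pair of nodes
  $h\in\R^2$ with
  \begin{equation}
    \label{eq:h}
    \dot h=-h+m_*\one,\qquad w_k=s f(h).
  \end{equation}
\item The signal $m_*$ and each component of each $v_j$ and $m_j$ is the output of
  its own gate with drive $m_1$.  For $j<k$, each component of $w_j$ is the
  output of its own gate with drive $m_{j+1}$.
\end{enumerate}
There are $4k+1$ links and $6k-1$ gates, so $n=32k$ and $n_y=4k+1$.  Each signal
is $s$ times a sum of activations.  Hence the network has the
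form~\eqref{eq:system}, where $A$ is diagonal with entries $-1,-2$, and $W=sW_0$.
The entries of $W_0$ lie in $\{0,\pm1,2\}$, and its absolute row sums are at most
$12$.  The matrices $A$, $W_0$, $C$ do not depend on $s$.

\subsection{Construction steps (heuristics)}
\begin{enumerate}
\item Consider the difference of two solutions with equal outputs.  Each link
  then enforces $\beta=\dot\xi$.  Layer $j$ becomes a double integrator, with
  position $z_j=a_j-b_j$, velocity $b_j$ and acceleration $w_j$.
\item A gate with drive $m_l$ holds copies of $\pm b_l$.  By changing its four
  slopes, the input can make it emit any signal of size up to about $s\|b_l\|$.
\item Thus $\|z_j\|\lesssim s\|b_1\|$ and $\|\ddot z_j\|\lesssim s\|b_{j+1}\|$.
  Landau's inequality suggests
  $\|b_j\|^2\lesssim s^2\|b_1\|\,\|b_{j+1}\|$, where $b_{k+1}$ stands for $b_*$.
  The terminal sensor forces $b_*=0$, so all layers should eventually come to
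  rest.
\item Each of these inequalities is tight at its own frequency.  The ratio
  $\|b_j\|/\|b_1\|$ can therefore be squared from one layer to the next.
\end{enumerate}

\subsection{Statement}

\begin{theorem}[Lower bounds]
  \label{thm:main}
  There is an absolute constant $c\ge1$ with the following property.  Let
  $k\ge2$, $s\ge10$ and
  \[
    N=(s/5)^{2^k-1}.
  \]
  Call an input of $\mathcal N_{k,s}$ admissible if it is continuous and
  $\|u(t)\|_\infty\le12s+c$ for all $t$.  All initial states below are in
  $[0,1]^n$.
  \begin{enumerate}[(i)]
  \item \emph{Feasibility.}  The standard LMI is feasible.
  \item \emph{Time.}  Two solutions $x,x^\circ$ with the same admissible input
    satisfy $Cx=Cx^\circ$ and $\|x-x^\circ\|\ge1/50$ on $[0,N]$.
  \item \emph{Noise.}  If $N\ge c$ and $0<\Delta\le1/50$, two solutions
    $x,x^\circ$ with the same admissible input satisfy
    \[
      \|x(t)-x^\circ(t)\|\ge\Delta,\qquad
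      \|Cx(t)-Cx^\circ(t)\|\le125\,\Delta/N^2\qquad\text{for all }t\ge0 .
    \]
  \item \emph{Gain.}  If the noise-free observer~\eqref{eq:observer} achieves
    $\hat x(t)-x(t)\to0$ for every admissible input and all $x(0),\hat x(0)$,
    then
    \[
      5+2G>(N/c)^{1/(8k+4)} .
    \]
  \end{enumerate}
\end{theorem}

For example, at $s=50$ the network with $160$ nodes has a globally exponentially
convergent Luenberger observer, and yet it can hide an error of size $1/50$ for
$10^{31}$ time units.

\begin{corollary}[Arbitrary estimators]
  \label{cor:any}
  In the setting of Theorem~\ref{thm:main}, every causal estimator has worst-case
  error at least $1/100$ at each time $t\le N$, even without noise.  If $N\ge c$,
  then for every estimator and every $\bar\nu>0$ there are an admissible input,
  an initial state and a noise bounded by $\bar\nu$ such that
  \[
    \limsup_{t\to\infty}\|\hat x(t)-x(t)\|
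      \ge\min\Bigl\{\frac1{100},\ \frac{N^2\bar\nu}{125}\Bigr\}.
  \]
\end{corollary}

\begin{proof}
  A causal estimator returns the same estimate on $[0,N]$ for both solutions
  in~(ii).  For the second claim, apply~(iii) with
  $\Delta=\min\{1/50,\,2N^2\bar\nu/125\}$.  The measurement
  $y=\frac12C(x+x^\circ)$ is compatible with both solutions.  At each time the
  estimate is at distance at least $\Delta/2$ from one of them.
\end{proof}

\begin{remark}[On the inputs]
  All solutions with admissible inputs stay in a common compact set, since $A$ is
  Hurwitz and $f$ is bounded.  The inputs used for~(iii) and~(iv) are persistent,
  whereas \cite[Assumption~1]{Annabi2026} takes $u\in L^2$.  Switching the input
  off after an arbitrarily late time does not change a causal estimate before
  that time.  So the lower bounds also apply to error estimates that hold
  uniformly over compactly supported admissible inputs.  In particular, (iv)
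  applies to all gains that solve~\eqref{eq:LMI}.
\end{remark}

\section{Feasibility of the standard Lur'e-type LMI}
\label{sec:lmi}

Feasibility can be tested on the errors that neither $y$ nor $y_2$ detects,
\[
  \Z=\{(e,\delta)\in\R^n\times\R^n:\ Ce=0,\ C(Ae+W\delta)=0\}.
\]
The next statement is a routine application of the elimination and Finsler
lemmas~\cite[Section~2.6]{Boyd1994}.  It holds for every
system~\eqref{eq:system}.

\begin{proposition}[Test on $\Z$]
  \label{prop:test}
  The following are equivalent.
  \begin{enumerate}[(a)]
  \item The combined LMI is feasible.
  \item There are a diagonal $\Lambda\succ0$ and a quadratic form $\V$, positive
    definite on $\ker C$, such that
    \[
      \F(e,\delta):=\nabla\V(e)^\top(Ae+W\delta)
          +2\delta^\top\Lambda(\Gamma e-\delta)
    \]
    is negative definite on $\Z$.
  \item The standard LMI has a solution with $\mathcal M\prec0$ and
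    $PK=\mu C^\top$ for a scalar $\mu$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Clearly (c) implies (a).  Assume (a) and put $\V=e^\top Pe$.  On $\Z$ the
  quadratic form of $\mathcal M$ equals $\F+q\|e\|^2$.  So $\F<0$ there if
  $e\ne0$, while $\F=-2\delta^\top\Lambda\delta$ if $e=0$.  This gives (b).

  Assume (b).  Replace $\V$ by a form $e^\top\bar Pe$, $\bar P\succ0$, that agrees
  with it on $\ker C$.  This does not change $\F$ on $\Z$, where $e$ and
  $Ae+W\delta$ both lie in $\ker C$.  On the space $\ker C\times\R^n$, the form
  $\F$ is negative definite on the kernel of each of the linear maps
  $(e,\delta)\mapsto e$ and $(e,\delta)\mapsto C(Ae+W\delta)$.  By the elimination
  lemma, some matrix $X$ makes $\F+2e^\top XC(Ae+W\delta)$ negative definite on
  $\ker C\times\R^n$.  Put
  \[
    T=I+\bar P^{-1}XC,\qquad P=T^\top\bar PT+C^\top C .
  \]
  For $e\in\ker C$ we have $Te=e$.  Hence $P\succ0$, and
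  $e^\top P=e^\top(\bar P+XC)$ for such $e$.  Therefore
  $2e^\top P(Ae+W\delta)+2\delta^\top\Lambda(\Gamma e-\delta)$ is negative
  definite on $\ker C\times\R^n$.  By Finsler's lemma, subtracting
  $2\mu\|Ce\|^2$ with $\mu$ large makes it negative definite on $\R^{2n}$.  This
  is (c), with $K=\mu P^{-1}C^\top$ and $q$ small.
\end{proof}

From now on, node names denote the corresponding coordinates of the error $e$.
Signal names denote the increments of the signals, namely
\begin{equation}
  \label{eq:signals}
  \varphi_g=s\,\one^\top\delta_g\ \text{ for each gate},\qquad w_k=s\,\delta_h .
\end{equation}
With this convention, $\dot e=Ae+W\delta$ is given by the differential equations
in~\eqref{eq:link}--\eqref{eq:h}.  The coordinates of $r_1=Ce$ and
$r_2=C(Ae+W\delta)$ at a link $\mathsf L(\xi;\alpha,\beta)$ are
\begin{equation}
  \label{eq:innov}
  r_{1,\xi}=\xi-\xi',\qquad r_{2,\xi}=\xi-2r_{1,\xi}-\alpha+\beta .
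\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
  We verify Proposition~\ref{prop:test}(b).  Let $(e,\delta)\in\Z$, and let dots
  denote derivatives in the direction $Ae+W\delta$.  By~\eqref{eq:innov}, every
  link satisfies $\xi'=\xi$ and $\beta=\alpha-\xi=\dot\xi$.  Thus $b_*=0$, and
  with $z_j=a_j-b_j$,
  \[
    \dot z_j=b_j,\qquad \dot b_j=w_j,\qquad z_j=v_j-2m_j+w_j .
  \]

  \emph{Layers.}  For $0<\theta_j\le1$, the form
  $\V_j=\theta_j\|z_j\|^2-z_j^\top b_j+\theta_j^{-1}\|b_j\|^2$ is positive
  definite in $(z_j,b_j)$.  Young's inequality and
  $\|z_j\|^2\le6(\|v_j\|^2+\|m_j\|^2+\|w_j\|^2)$ give
  \begin{align}
    \dot\V_j&=2\theta_jz_j^\top b_j-\|b_j\|^2-z_j^\top w_j
              +2\theta_j^{-1}b_j^\top w_j\notag\\
      &\le-\tfrac12\|b_j\|^2+\tfrac92\theta_j^2\|z_j\|^2
              +\tfrac92\theta_j^{-2}\|w_j\|^2\notag\\
      &\le-\tfrac12\bigl(\|b_j\|^2+\theta_j^2\|z_j\|^2\bigr)
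        +35\theta_j^2\bigl(\|v_j\|^2+\|m_j\|^2\bigr)
        +35\theta_j^{-2}\|w_j\|^2 .\label{eq:layer}
  \end{align}

  \emph{Gates.}  For a gate $g$ with drive $m_l$, put $\check g=g-Rb_l$.  Then
  $\dot{\check g}=-\check g$, $\|g\|^2\le2\|\check g\|^2+4\|b_l\|^2$ and
  $\|\varphi_g\|^2\le4s^2\|\delta_g\|^2$.  Given a weight $\kappa_g>0$, assign the
  multiplier $\lambda_g=4s^2\kappa_g$ to the nodes of $g$, and put
  $\V_g=2\lambda_g\|\check g\|^2$.  Since
  $2\delta_g^\top(g-\delta_g)\le\|g\|^2-\|\delta_g\|^2$,
  \begin{equation}
    \label{eq:gatediss}
    \dot\V_g+2\lambda_g\delta_g^\top(g-\delta_g)
    \le-2\lambda_g\|\check g\|^2+16s^2\kappa_g\|b_l\|^2-\kappa_g\|\varphi_g\|^2 .
  \end{equation}
  The same holds for the pair $h$, with $\check h=h-b_*\one$, $\varphi_h=w_k$, and
  $b_*=0$ in place of $b_l$.  Sums over $g$ below include $h$.

  \emph{Weights.}  Put $\varsigma=2240s^2$, $\mu_1=1$, and recursively
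  \[
    \theta_j^2=\frac1{8k\varsigma\mu_j},\qquad
    \mu_{j+1}=4\varsigma\mu_j\theta_j^{-2}.
  \]
  Then $\mu_j\ge1$ and $\theta_j\le1$.  Take $\kappa_g=35\mu_j\theta_j^2$ for the
  four gates producing $v_j$ and $m_j$.  Take $\kappa_g=35\mu_j\theta_j^{-2}$ for
  the two gates, or the pair $h$, producing $w_j$.  Take
  $\kappa_g=1/(128s^2)$ for the gate producing $m_*$.  The form
  \[
    \V=\sum_j\mu_j\V_j+\sum_g\V_g+b_*^2
  \]
  is positive definite on $\ker C$, because $z_j$, $b_j$, $\check g$ and $b_*$ are
  coordinates on that space.

  Add the inequalities~\eqref{eq:layer}, with weights $\mu_j$, to the
  inequalities~\eqref{eq:gatediss}.  All terms in the signals cancel.  The
  positive terms that remain are at most
  \[
    \Bigl(\frac18+\varsigma\sum_{j\le k}\mu_j\theta_j^2\Bigr)\|b_1\|^2
    +\varsigma\sum_{j<k}\mu_j\theta_j^{-2}\|b_{j+1}\|^2
    =\frac14\sum_{j\le k}\mu_j\|b_j\|^2 .
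  \]
  Hence, on $\Z$ and for some $q_0>0$,
  \[
    \dot\V+2\sum_g\lambda_g\delta_g^\top(g-\delta_g)
    \le-\frac14\sum_j\mu_j\bigl(\|b_j\|^2+\theta_j^2\|z_j\|^2\bigr)
       -2\sum_g\lambda_g\|\check g\|^2\le-q_0\|e\|^2 .
  \]
  Finally, assign the multiplier $q_0$ to each link node.  Since
  $2\delta_i(e_i-\delta_i)\le e_i^2/2$, we obtain $\F\le-\frac12q_0\|e\|^2$ on
  $\Z$.  For $e=0$ we have $\F=-2\delta^\top\Lambda\delta$.  So $\F$ is negative
  definite on $\Z$.
\end{proof}

\section{Limits on time, noise amplification and gain}
\label{sec:lower}

Write $f(\hat\zeta)-f(x)=D\varepsilon$, where $\varepsilon=\hat\zeta-x$ and
$D=\diag(d_i)$ collects the secant slopes.  Without noise, the error
of~\eqref{eq:observer} obeys
\begin{equation}
  \label{eq:error}
  \begin{aligned}
  \dot e&=Ae+W\delta-\iota,&\qquad \delta&=D\varepsilon,&\qquad
     \varepsilon&=e-Er_1,\\
  \iota&=Kr_1+K'r_2,& r_1&=Ce,& r_2&=C(Ae+W\delta).
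  \end{aligned}
\end{equation}
When $K=K'=E=0$, the observer is a second copy of the plant.  So~\eqref{eq:error}
serves for all three lower bounds.

We will first solve its linear equations with the signals treated as free
functions.  We then choose $D(t)$ so that~\eqref{eq:signals} holds.  The next
proposition turns the result into a trajectory of the network.

\begin{proposition}[Realizing the slopes]
  \label{prop:realize}
  Let $e,D$ be $C^1$ and solve~\eqref{eq:error} on $[0,N]$ or on $[0,\infty)$.
  Suppose that, for all $i$,
  \[
    \tfrac14\le d_i\le\tfrac34,\qquad |e_i|,|\varepsilon_i|\le\tfrac1{20},\qquad
    |\dot d_i|,|\dot\varepsilon_i|=O(1).
  \]
  Then there are a continuous input with $\|u\|_\infty\le12s+O(1)$ and a solution
  $x$ of $\mathcal N_{k,s}$ such that $\hat x=x+e$ solves~\eqref{eq:observer} on
  that interval.  Both $x$ and $\hat x$ stay in $[0,1]^n$ there.
\end{proposition}

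\begin{proof}
  Let $S(\xi,\epsilon)=\int_0^1f'(\xi+\vartheta\epsilon)\,\mathrm d\vartheta$ for
  $0.2\le\xi\le0.8$ and $|\epsilon|\le0.05$.  Since $f''<0$ on $(0,\infty)$, we
  have $\partial_\xi S<0$, and
  \[
    S(0.2,\epsilon)\ge f'(0.25)>\tfrac34,\qquad
    S(0.8,\epsilon)\le f'(0.75)<\tfrac14 .
  \]
  So $S(\xi,\epsilon)=d$ has a unique solution $\xi=X(d,\epsilon)\in(0.2,0.8)$.
  By the implicit function theorem, $X$ is smooth on the compact set
  $[\frac14,\frac34]\times[-0.05,0.05]$.  Put $x_i=X(d_i,\varepsilon_i)$ and
  $u=\dot x-Ax-Wf(x)$.  Then $f(x+\varepsilon)-f(x)=D\varepsilon$, so $x+e$
  solves~\eqref{eq:observer}.  The bound on $u$ follows from
  $\|\dot x\|_\infty=O(1)$, $0<f<1$ and the row sums of $W_0$.
\end{proof}

\subsection{The slow motion}

Fix $0<\Delta\le1/50$, and put $\tau=s/5\ge2$ and $\omega_j=\tau^{-(2^j-1)}$.  Then
\begin{equation}
  \label{eq:freq}
  \tau\omega_1=1,\qquad \tau\omega_{j+1}=\omega_j^2,\qquad
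  \omega_j\le\tfrac12,\qquad \omega_k=1/N\le\tfrac18 .
\end{equation}
Let $z_j(t)=\Delta(\cos\omega_jt,\sin\omega_jt)^\top$.  In the \emph{ramp
variant}, used only for~(ii), we replace $z_k$ by $\Delta(t/N,0)^\top$ and
restrict time to $[0,N]$.  In both cases define
\[
  \bar a_j=\bar a_j'=z_j+\dot z_j,\quad \bar b_j=\bar b_j'=\dot z_j,\qquad
  \bar v_j=z_j+2\dot z_j+\ddot z_j,\quad
  \bar m_j=\dot z_j+\ddot z_j,\quad \bar w_j=\ddot z_j .
\]
Put $\bar g=R\bar b_l$ for each gate with drive $m_l$, and set
$\bar b_*,\bar b_*',\bar h,\bar m_*$ to zero.  Let $\bar e$ be the resulting node
vector.

Substitution shows that these functions solve the differential equations
in~\eqref{eq:link}--\eqref{eq:h}, with $r_1=r_2=0$ in~\eqref{eq:innov}.  Since
$k\ge2$, we also have
\begin{equation}
  \label{eq:size}
  \|(\bar a_1,\bar a_1')\|\ge\sqrt2\,\Delta,\qquad
  \|\bar e\|_\infty,\ \|\dot{\bar e}\|_\infty\le\tfrac32\Delta .
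\end{equation}
The gates can produce these signals, even after a small perturbation.

\begin{proposition}[Steering a gate]
  \label{prop:steer}
  Consider a gate with drive $m_l$ whose output signal in the slow motion is
  $\bar\varphi$.  Let $\varepsilon_g(t)\in\R^4$ and $\varphi(t)\in\R$ be $C^1$.
  Suppose that all coordinates of $\varepsilon_g-R\bar b_l$ and
  $\varphi-\bar\varphi$, and of their derivatives, have modulus at most
  $\Delta/(100N)$.  Then the slope vector
  \[
    d_g=\tfrac12\one+\Bigl(\frac\varphi s-\tfrac12\one^\top\varepsilon_g\Bigr)
        \frac{\varepsilon_g}{\|\varepsilon_g\|^2}
  \]
  has entries in $[\frac14,\frac34]$ and satisfies
  $s\,d_g^\top\varepsilon_g=\varphi$ and $\|\dot d_g\|=O(1)$.
\end{proposition}

\begin{proof}
  Put $\Delta_l=\|\bar b_l\|=\Delta\omega_l\ge\Delta/N$.  By~\eqref{eq:freq}, the
  signals $\bar v_j,\bar m_j$ and their derivatives have norm at most
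  $\frac54\Delta=\frac54\tau\Delta_1$, in both variants.  For $j<k$, the signal
  $\bar w_j$ and its derivative have norm at most
  $\Delta\omega_j^2=\tau\Delta_{j+1}$.  So in every case
  $|\bar\varphi|,|\dot{\bar\varphi}|\le s\Delta_l/4$.

  Since $\|R\bar b_l\|=\sqrt2\Delta_l$ and $\one^\top R=0$, we get
  \[
    \|\varepsilon_g\|\ge1.39\Delta_l,\qquad
    |\one^\top\varepsilon_g|\le0.04\Delta_l,\qquad
    |\varphi|/s\le0.251\Delta_l .
  \]
  Hence $\|d_g-\frac12\one\|\le0.271/1.39<\frac14$.  The identity
  $s\,d_g^\top\varepsilon_g=\varphi$ is immediate.  The quantities
  $\varepsilon_g$, $\varphi/s$ and their derivatives are $O(\Delta_l)$.  Together
  with the lower bound on $\|\varepsilon_g\|$, this gives $\|\dot d_g\|=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
  Take zero gains, $\Delta=1/50$, and $e=\bar e$ in the ramp variant.  Choose the
  slopes of the gates by Proposition~\ref{prop:steer}, and let all other slopes
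  be $\frac12$.  Since $\bar w_k=0$ and $\bar h=0$, all
  relations~\eqref{eq:signals} hold.  So $e$ solves~\eqref{eq:error} on $[0,N]$
  with $Ce=0$.  Apply Proposition~\ref{prop:realize} and~\eqref{eq:size}, and
  keep the input constant after time $N$.
\end{proof}

\subsection{A persistent error}

When $z_k$ rotates, the last layer needs the signal $\bar w_k$, of size
$\Delta/N^2$.  Only the pair $h$ can supply it.  We obtain it by exciting the
terminal link with a very small oscillation, and demodulating this oscillation
with the slopes of $h$.  The observer reacts to the oscillation, and we must show
that moderate gains cannot cancel it.

By~\eqref{eq:error}, the two innovations are tied by
\begin{equation}
  \label{eq:compat}
  \dot r_1=r_2-C\iota,\qquad\text{that is,}\qquad \dot r_1+CKr_1=(I-CK')r_2 .
\end{equation}
Let $\mathbf e_*\in\R^{n_y}$ be the basis vector of the terminal sensor.  Define
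the polynomial vectors
\[
  \hat r_1(\sigma)=\adj(\sigma I+CK)(I-CK')\mathbf e_*,\qquad
  \hat r_2(\sigma)=\det(\sigma I+CK)\,\mathbf e_*,\qquad
  \hat\iota=K\hat r_1+K'\hat r_2 .
\]
For each $\sigma\in\mathbb C$, the pair
$(\hat r_1(\sigma),\hat r_2(\sigma))\mathrm e^{\sigma t}$
solves~\eqref{eq:compat}.  For $i=1,2$, put
\[
  \pi_i(\sigma)=(\sigma+1)\bigl(2\hat r_{1,b_*}+\hat r_{2,b_*}
      -(E\hat r_1)_{h_i}\bigr)+\hat\iota_{b_*}-\hat\iota_{h_i}.
\]
Here $\hat r_1$ has degree less than $n_y$, $\hat\iota$ has degree at most $n_y$,
and $\hat r_{2,b_*}$ is monic of degree $n_y$.  Hence \emph{$\pi_1$ and $\pi_2$
are monic of degree $n_y+1$, whatever the gains}.

\begin{proposition}[Persistent error]
  \label{prop:persist}
  There is an absolute constant $c_0$ with the following property.  Suppose that
  $\Omega\in[1,5]$ and $M\ge1$ satisfy $N\ge c_0M^2$ and, at $\sigma=\im\Omega$,
  \begin{equation}
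    \label{eq:hyp}
    \|\hat r_1\|,\ \|\hat r_2\|,\ \|\hat\iota\|,\ \|E\hat r_1\|\le M,\qquad
    |\pi_1\pi_2|\ge1 .
  \end{equation}
  Then, for each $0<\Delta\le1/50$, system~\eqref{eq:error} has a solution on
  $[0,\infty)$ that meets the hypotheses of Proposition~\ref{prop:realize} and
  satisfies $\|e(t)\|\ge\Delta$ and $\|Ce(t)\|\le125M^2\Delta/N^2$ for all $t$.
\end{proposition}

\begin{proof}
  We add to the rotating slow motion a correction, marked by tildes.  Let
  $\mathcal T$ be the space of real linear combinations of sinusoids with
  frequencies $\Omega$ and $2\Omega\pm\omega_k$, normed by the sum of the three
  amplitudes.  These frequencies are distinct and lie in $[1,11]$.  So
  $\frac{\mathrm d}{\mathrm dt}$, its inverse, and the inverse of
  $\frac{\mathrm d}{\mathrm dt}+1$ act on $\mathcal T$ with norm at most $11$.
  Every differential equation below is solved in $\mathcal T$.

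  \emph{Step 1: innovations.}  Put $\eta=1250M\Delta/(sN^2)$ and prescribe
  \[
    r_1=\eta\,\mathrm{Re}\bigl(\hat r_1(\im\Omega)\mathrm e^{\im\Omega t}\bigr),
    \qquad
    r_2=\eta\,\mathrm{Re}\bigl(\hat r_2(\im\Omega)\mathrm e^{\im\Omega t}\bigr),
    \qquad \iota=Kr_1+K'r_2 .
  \]
  These satisfy~\eqref{eq:compat}.  For a link and any $\xi\in\mathcal T$, consider
  \begin{equation}
    \label{eq:param}
    \xi'=\xi-r_{1,\xi},\qquad \alpha=\dot\xi+\xi+\iota_\xi,\qquad
    \beta=\dot\xi+\iota_\xi+2r_{1,\xi}+r_{2,\xi}.
  \end{equation}
  Then~\eqref{eq:innov} holds and $\dot\xi=-\xi+\alpha-\iota_\xi$.
  By~\eqref{eq:compat}, also
  \[
    \dot\xi'=\dot\xi-r_{2,\xi}+\iota_\xi-\iota_{\xi'}
      =-2\xi'+2\alpha-\beta-\iota_{\xi'} .
  \]
  So~\eqref{eq:param} solves the link equations in~\eqref{eq:error} with the
  prescribed innovations.

  \emph{Step 2: the terminal link and $h$.}  Put
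  $\tilde b_*=2r_{1,b_*}+r_{2,b_*}$.  Then~\eqref{eq:param} gives $\alpha=\beta$,
  and we let $\tilde m_*$ be this common value.  Solve
  $\dot{\tilde h}=-\tilde h+\tilde m_*\one-\iota_h$.  By the definition of
  $\pi_i$,
  \[
    \varepsilon_{h_i}:=\tilde h_i-(Er_1)_{h_i}
    =\eta\,\mathrm{Re}\Bigl(\frac{\pi_i(\im\Omega)}{1+\im\Omega}
        \mathrm e^{\im\Omega t}\Bigr)
    =:\ell_i\cos(\Omega t+\psi_i),\qquad \ell_i\ge0 .
  \]
  Since $|1+\im\Omega|\le6$, \eqref{eq:hyp} gives $|\pi_i(\im\Omega)|\le26M$ for
  both $i$, and hence also $|\pi_i(\im\Omega)|\ge1/(26M)$.  Therefore
  \[
    \frac{8\Delta}{sN^2}\le\frac{\eta}{156M}\le\ell_i\le26M\eta .
  \]
  Choose the slopes
  \[
    d_{h_i}=\frac12+\frac{2\bar w_{k,i}}{s\ell_i}\cos(\Omega t+\psi_i).
  \]
  As $|\bar w_{k,i}|\le\Delta/N^2$, they lie in $[\frac14,\frac34]$ and have
  derivatives $O(1)$.  They give
  $s\,d_{h_i}\varepsilon_{h_i}=\bar w_{k,i}+\tilde w_{k,i}$, where
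  \[
    \tilde w_{k,i}:=\tfrac s2\ell_i\cos(\Omega t+\psi_i)
       +\bar w_{k,i}\cos(2\Omega t+2\psi_i)\in\mathcal T .
  \]

  \emph{Step 3: layers and gates.}  Put $\tilde w_j=0$ for $j<k$.  In each layer,
  the last equation of~\eqref{eq:param} with $\beta=\tilde w_{j,i}$ determines
  $\tilde b_{j,i}$, and the middle equation then defines $\tilde m_{j,i}$.  In the
  same way, $\beta=\tilde m_{j,i}$ determines $\tilde a_{j,i}$ and then
  $\tilde v_{j,i}$.  The first equation defines all primed nodes.  For a gate with
  drive $m_l$, solve $\dot{\tilde g}=-\tilde g+R\tilde m_l-\iota_g$.  This defines
  $\tilde e$.

  The coordinates of $r_1$, $r_2$, $\iota$, $Er_1$ and $\tilde w_k$ have norm
  $O(sM\eta)=O(M^2\Delta/N^2)$ in $\mathcal T$.  Each correction is obtained from
  a bounded number of them by a bounded number of the operations above.  In
  particular, there is no recursion from one layer to the next.  So, for $c_0$
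  large enough, all coordinates of $\tilde e$, of $\tilde e-Er_1$, of the signal
  corrections, and of their derivatives have modulus at most $\Delta/(100N)$.

  \emph{Step 4: slopes of the gates.}  Put $e=\bar e+\tilde e$ and
  $\varepsilon=e-Er_1$, and add the signals likewise.  By linearity, all node
  equations of~\eqref{eq:error} hold with these signals, and the innovations are
  the prescribed $r_1,r_2$.  Step~2 gives~\eqref{eq:signals} for $w_k$.  By
  Step~3, Proposition~\ref{prop:steer} applies to every gate and
  gives~\eqref{eq:signals} for all other signals.  The columns of $W$ at link nodes
  vanish, and we set their slopes to $\frac12$.  Thus $e,D$
  solve~\eqref{eq:error}.

  By~\eqref{eq:size} and Step~3, the hypotheses of
  Proposition~\ref{prop:realize} hold, and
  $\|e\|\ge\sqrt2\Delta-2\Delta/(100N)\ge\Delta$.  Finally,
  $\|Ce\|\le M\eta\le125M^2\Delta/N^2$ because $s\ge10$.
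\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and (iv)]
  Let $c\ge\max\{1,c_0\}$ be large enough that the inputs obtained from
  Proposition~\ref{prop:realize} are admissible.

  For (iii), take $K=K'=E=0$.  Then $\hat r_1=\sigma^{n_y-1}\mathbf e_*$,
  $\hat r_2=\sigma^{n_y}\mathbf e_*$ and
  $\pi_i=(\sigma+1)(\sigma+2)\sigma^{n_y-1}$.  So~\eqref{eq:hyp} holds with
  $\Omega=M=1$.  Propositions~\ref{prop:persist} and~\ref{prop:realize} give the
  two solutions $x$ and $x^\circ=x+e$.

  For (iv), take arbitrary gains.  By Chebyshev's theorem, a nonconstant monic
  polynomial reaches modulus at least $2$ on every real interval of length $4$.
  This extends to complex coefficients by taking real parts.  The polynomial
  $\Omega\mapsto\pi_1(\im\Omega)\pi_2(\im\Omega)$ has a leading coefficient of
  modulus one, so its modulus is at least $1$ at some $\Omega\in[1,5]$.

  Since $\|C\|=\sqrt2$, both $\im\Omega I+CK$ and $I-CK'$ have norm at most $5+2G$.
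  For an $n_y\times n_y$ matrix $X$ we have $\|\adj X\|\le\|X\|^{n_y-1}$ and
  $|\det X|\le\|X\|^{n_y}$.  Thus $\|\hat r_1\|,\|\hat r_2\|\le(5+2G)^{n_y}$,
  and~\eqref{eq:hyp} holds with
  \[
    M=(5+2G)^{n_y+1}=(5+2G)^{4k+2}.
  \]
  If $N\ge cM^2$, Propositions~\ref{prop:persist} and~\ref{prop:realize} give an
  admissible input and initial states with $\|\hat x(t)-x(t)\|\ge1/50$ for all
  $t$.  Convergence therefore forces $M^2>N/c$.
\end{proof}

\section{Upper bound for all feasible systems}
\label{sec:upper}

The LMI has order $n^2$ unknowns.  To bound a solution, we first express one
through $O(n)$ parameters, using the classical invariant subspace description of
Riccati solutions~\cite{Lancaster1995}.  We then use the following bound of Basu
and Roy~\cite[Theorem~4]{BasuRoy2010}.  Suppose a nonempty subset of $\R^m$ is
defined by a conjunction of $r$ equations and non-strict inequalities, between
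integer polynomials of degree at most $d\ge2$ with coefficients of at most $L$ bits.
Then it contains a point of norm at most $2^{(L+\log r)d^{O(m)}}$.

\begin{theorem}[Upper bound]
  \label{thm:upper}
  Let $n\ge2$, and let $A,W,C,\Gamma$ have integer entries of modulus at most
  $H\ge2$.  If the combined LMI is feasible, then the standard LMI has a solution
  with
  \[
    \|K\|,\ \|P\|,\ \|P^{-1}\|,\ q^{-1}\ \le\ H^{n^{O(n)}} .
  \]
  The constants $\kappa_P$, $1/\rho$ and $\kappa_P\|K\|/\rho$ in~\eqref{eq:iss}
  then obey a bound of the same form.
\end{theorem}

\begin{proof}
  \emph{Step 1: a Riccati equation.}  Put
  \[
    F=A+\tfrac12W\Gamma,\qquad Y=\tfrac12W\Lambda^{-1}W^\top+qI,\qquad
    Q=\tfrac12\Gamma\Lambda\Gamma-2\mu C^\top C+qI,
  \]
  and $\mathcal R(P)=\He\{PF\}+PYP+Q$.  For $K'=E=0$ and $PK=\mu C^\top$, the
  Schur complement of $-2\Lambda$ in $\mathcal M$ is $\mathcal R(P)-qP^2$.  Hence
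  \begin{equation}
    \label{eq:ric}
    \mathcal R(P)=0,\qquad P\succ0,\qquad \Lambda\succ0,\qquad q>0
  \end{equation}
  imply the standard LMI with $K=\mu P^{-1}C^\top$.

  By Proposition~\ref{prop:test}(c), after decreasing $q$, there are
  $P_0\succ0$, $\Lambda\succ0$, $\mu$ and $q>0$ with $\mathcal R(P_0)\prec0$.  With
  $A_0=-(F+YP_0)$, the equation $\mathcal R(P_0+X)=0$ reads
  \[
    \He\{XA_0\}-XYX-\mathcal R(P_0)=0 .
  \]
  Both $Y$ and $-\mathcal R(P_0)$ are positive definite.  This linear-quadratic
  Riccati equation therefore has a solution $X\succ0$ with $A_0-YX$
  Hurwitz~\cite{Lancaster1995}.  So $P_+=P_0+X$ satisfies~\eqref{eq:ric}, and all
  eigenvalues of $F_+=F+YP_+$ have positive real part.

  \emph{Step 2: recovering $P_+$ from $O(n)$ numbers.}  The Riccati equation gives
  \[
    \mathcal H:=\begin{pmatrix}F&Y\\-Q&-F^\top\end{pmatrix}
    =\begin{pmatrix}I&0\\P_+&I\end{pmatrix}
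     \begin{pmatrix}F_+&Y\\0&-F_+^\top\end{pmatrix}
     \begin{pmatrix}I&0\\-P_+&I\end{pmatrix}.
  \]
  Let $\chi$ be the characteristic polynomial of $F_+$.  Then $\chi(F_+)=0$ and
  $\chi(-F_+^\top)$ is invertible.  Hence
  $\ker\chi(\mathcal H)=\{(z,P_+z):z\in\R^n\}$.  Split
  $\chi(\mathcal H)=(U\ \ V)$ into two blocks of $n$ columns.  Then $U+VP_+=0$.
  The matrix $V$ has full column rank, since the kernel contains no nonzero
  vector $(0,z)$.  Thus
  \[
    P_+=-t_1\,\adj(V^\top V)V^\top U,\qquad t_1=1/\det(V^\top V).
  \]

  \emph{Step 3: a small point.}  Take as unknowns the diagonal entries
  $\lambda_i$ of $\Lambda$, the entries $\lambda_i'$ standing for those of
  $\Lambda^{-1}$, the $n$ lower coefficients of a monic polynomial $\chi$ of
  degree $n$, and $\mu,q,t_1,t_2$.  Define $\mathcal H,U,V$ as above, and put
  $P:=-t_1\adj(V^\top V)V^\top U$.  These are polynomial matrices in $3n+4$
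  unknowns.  Let $p_1,\dots,p_n$ be the leading principal minors of $P$, and
  consider the system
  \[
    P=P^\top,\quad \mathcal R(P)=0,\quad \lambda_i\lambda_i'=1,\quad
    \lambda_i\ge0,\quad p_i\ge0,\quad q\ge0,\quad t_2\,q\,p_1\cdots p_n=1 .
  \]
  It has a solution by Step~2, and every solution satisfies~\eqref{eq:ric}.

  The system has $O(n^2)$ conditions of degree $n^{O(1)}$.  After clearing powers
  of $2$, their coefficients are integers of $n^{O(1)}\log H$ bits, because the
  sum of the moduli of the coefficients of a polynomial is subadditive and
  submultiplicative.  By the bound of Basu and Roy, some solution has all its
  coordinates at most $H^{n^{O(n)}}$ in modulus.  The quantities $P$,
  \[
    q^{-1}=t_2\,p_1\cdots p_n,\qquad
    P^{-1}=t_2\,q\,p_1\cdots p_{n-1}\,\adj P,\qquad K=\mu P^{-1}C^\top
  \]
  are polynomials of the same kind in the unknowns.  So they obey a bound of the
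  same form.
\end{proof}

\begin{corollary}[Worst-case gain]
  \label{cor:worst}
  For data with a feasible combined LMI, take the infimum of $G$ over the
  solutions of~\eqref{eq:LMI}.  Let $\mathcal G(n,H)$ be the largest such infimum
  over integer data of dimension $n$ bounded by $H$.  For all $H\ge20$ and all
  sufficiently large multiples $n$ of $32$,
  \[
    H^{2^{n/33}}\ \le\ \mathcal G(n,H)\ \le\ H^{2^{O(n\log n)}} .
  \]
  The same bounds hold if one imposes $K'=E=0$.
\end{corollary}

\begin{proof}
  The upper bound is Theorem~\ref{thm:upper}.  For the lower bound, apply
  Theorem~\ref{thm:main}(i) and~(iv) with $s=\lfloor H/2\rfloor$.  Here
  $\log(s/5)$ is at least a constant multiple of $\log H$, and $(2^k-1)/(8k+4)$
  grows faster than $2^{32k/33}$.
\end{proof}

\begin{remark}[Equilibria do not show the obstruction]
  Under the hypotheses of Theorem~\ref{thm:upper}, the difference $e$ of two
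  equilibria with the same constant input satisfies
  $\|e\|_\infty\le(2n)!\,H^{2n}\|Ce\|_\infty$.  Indeed, fix signs $\epsilon_i$ and
  consider the polyhedron
  \[
    Ae+W\delta=0,\qquad \epsilon_ie_i\ge0,\qquad
    0\le\epsilon_i\delta_i\le\gamma_i\epsilon_ie_i,\qquad \|Ce\|_\infty\le1 .
  \]
  A recession direction lies in $\Z$ and has $\F\ge0$, so it is zero by
  Proposition~\ref{prop:test}.  The polyhedron is therefore a polytope, and
  Cramer's rule bounds its vertices.  The claim follows by scaling.  Pairs of
  equilibria thus give only singly exponential lower bounds.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For Lur'e-type systems whose observer LMI is feasible, we have obtained:
\begin{enumerate}[(i)]
\item driven sigmoidal networks on which every causal estimator has a convergence
  time and a noise amplification that are doubly exponential in the dimension
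  (Corollary~\ref{cor:any});
\item on the same networks, a doubly exponential lower bound on the gain of every
  convergent observer~\eqref{eq:observer}, even with an exact virtual output
  (Theorem~\ref{thm:main});
\item for all feasible integer data, a classical observer that achieves doubly
  exponential bounds on all three quantities (Theorem~\ref{thm:upper}).
\end{enumerate}
These are worst-case statements.  They are consistent with the gain reductions
observed in~\cite{Annabi2026}, but show that a general guarantee of moderate gain
needs hypotheses beyond feasibility.  We have not closed the gap between $n$ and
$n\log n$ in the top exponent.  Our lower bounds also do not cover networks without
input, or the case $CA=MC$ of~\cite[Corollary~7]{Annabi2026}, since each link uses
two different time constants.

\end{document}
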